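# Coverage across sample sizes: a Doob theorem for approximate confidence distribution computing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Frequentist guarantees for approximate Bayesian computation and for approximate confidence distribution computing (ACDC) usually rest on a pivot or on a central limit theorem for the summary statistic. We replace both by two rate conditions: the parameter can be estimated from the summary at rate $n^{-\beta}$, uniformly, and the law of the summary is Hölder continuous in total variation on that scale. Enlarge credible sets by an arbitrarily small multiple of $n^{-\beta}$. Then, for every prior and at prior-almost every parameter value, their coverage averaged logarithmically over sample sizes $M,\dots,N$ falls short of the nominal level by at most $O[\{\log\log N/\log(N/M)\}^{1/2}]$. On a compact parameter space, an arbitrarily small contamination of any prior makes this bound uniform over all parameter values, for countably many closed credible rules at once. Both results apply to the full posterior in every compact i.i.d. model of finite Hellinger dimension and, with slower averaging, in every compact model of polynomial Hellinger entropy. For a parameter in a box, the almost-everywhere result extends to ACDC with a locally flat data-dependent proposal and a calibrated tolerance, with no enlargement for linear functionals. Averaging cannot be avoided in general. Under identifiability and moment conditions it can be dropped when the summary has a total variation limit, normal or not.

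## 1 Introduction

### 1.1 Approximate confidence distribution computing

ACDC was introduced by Thornton, Li and Xie (2022) for frequentist inference in models that can be simulated but whose likelihood cannot be evaluated. Let $S_n$ be a summary of a sample of size $n$, and let $s_{\rm obs}$ be its observed value. Choose a symmetric, bounded probability density $K$, a tolerance $\varepsilon_n$, and a proposal density $r_n$ that may depend on the data.

**Algorithm 1 (accept-reject ACDC).**

1. Draw $\theta_1,\theta_2,\dots$ from $r_n$.
2. Simulate a data set from each $\theta_i$ and compute its summary $s_i$.
3. Keep $\theta_i$ with probability proportional to $K\{(s_i-s_{\rm obs})/\varepsilon_n\}$.

Put $T_n=S_n+\varepsilon_nZ$, where $Z\sim K$ is independent of the data, and let $f_n(t\mid\theta)$ be the density of $T_n$. We allow the ideal case $\varepsilon_n=0$. The accepted values have law
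$$Q_n(d\theta)\propto r_n(\theta)f_n(s_{\rm obs}\mid\theta)\,d\theta. \tag{1}$$
When $r_n$ is a fixed prior, this is approximate Bayesian computation (ABC). The output is a *confidence distribution* for a real functional $\psi$ if
$$H_n=Q_n\{\theta':\psi(\theta')\le\psi(\theta)\} \tag{2}$$
is uniformly distributed when $\theta$ is the true value.

Thornton, Li and Xie argue that validity should not depend on the quality of the summary. They reduce it to a condition matching Monte Carlo variation with sampling variation, and verify that condition for pivots and for asymptotically normal summaries. These hypotheses describe the shape of the law of $S_n$, which is what a likelihood-free user does not know. What remains true for an arbitrary summary?

At a given sample size, little remains. A rounded normal mean can give coverage near zero at infinitely many sample sizes, for almost every $\theta$ (Proposition 1). Our main finding is that such errors must cancel across sample sizes. Under two rate conditions, and for any prior, they obey an exponential inequality like that for a martingale. This has three consequences.

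- **Every prior.** At prior-almost every parameter, slightly enlarged credible sets are valid on average over sample sizes. When the two rates agree, averaging from $N/(\log N)^A$ to $N$ leaves an error of order $A^{-1/2}$ (Theorem 1).
- **Every parameter.** On a compact space, a small change to the prior removes the exceptional set. One prior serves all sample sizes and all levels (Theorem 2).
- **Data-dependent proposals.** Under conditions on the proposal and tolerance, Algorithm 1 gives a confidence distribution on average over sample sizes, at almost every parameter (Theorem 3). If the summary also has a suitable limit law, of any shape, no averaging is needed (Theorem 4).

### 1.2 Related work

Frazier et al. (2018) and Li and Fearnhead (2018a,b) obtain the coverage of ABC from a central limit theorem and supporting conditions on the summary. Fearnhead and Prangle (2012) show that adding kernel noise to the observed summary makes ABC calibrated on average over the prior. That statement concerns no individual parameter value, and neither does the locally averaged coverage discussed by Bayarri and Berger (2004).

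Doob (1949) proved posterior consistency at prior-almost every parameter with no smoothness assumptions, and Ritov et al. (2014) added a root-$n$ rate. The direct analogue for coverage is false. In the Gaussian models of Cox (1993) and Freedman (1999), credible balls undercover badly infinitely often, for almost every draw from the prior. Theorem 1 supplies a positive analogue. It is close in spirit to the calibration theorem of Dawid (1982), which concerns forecasts of observable events. Kleijn (2021) also enlarges credible sets, but for levels tending to one.

Müller and Norets (2016) and Duanmu, Roy and Smith (2023) use fixed points to construct priors whose credible sets have frequentist coverage. Their guarantees need no averaging, but the prior depends on the sample size and the level.

Three ideas are borrowed. The exponential inequality adapts the argument of Azuma (1967), and resembles the multiscale estimates of Makarov (1985) and of Chang, Wilson and Wolff (1985). Removing an exceptional set by a fixed point is the idea behind the neutral measure of Levin (1976). Theorem 4 uses Le Cam's observation that limit laws are automatically regular almost everywhere; see van der Vaart (1998, Section 8.6).

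### 1.3 Notation and outline of topics

The parameter space $\Theta$ is a Borel subset of a Polish space with metric $d$. All maps are assumed measurable. We write $P_{n,\theta}$ for the law of $T_n$, and $\|P-Q\|=\sup_A|P(A)-Q(A)|$. The posterior given $T_n=t$ under a prior $\pi$ is $\Pi_n(\cdot\mid t)$, set equal to $\pi$ where the marginal density vanishes. Subscripts $\theta$ denote sampling probabilities and expectations. In Section 2, $T_n$ may be any statistic with densities $f_n$, including the whole sample.

Section 2 treats fixed priors, Section 3 treats Algorithm 1, and Section 4 gives examples. Proofs are in the appendices.

## 2 Establishing frequentist guarantees

### 2.1 General conditions

A simple observation motivates the theory.

*Claim. Suppose that $\hat\theta_n(T_n)$ is consistent, and that sets $\Gamma_n(T_n)$ have posterior probability $1-\alpha$ and coverage $c_n(\theta)$. Then $\liminf c_n\le1-\alpha\le\limsup c_n$ for $\pi$-almost every $\theta$.*

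Indeed, $1\{\theta\in\Gamma_n\}-(1-\alpha)$ has mean zero given $T_n$ under the joint law of $(\theta,T_n)$. So for bounded continuous $\varphi$,
$$\Big|\int\varphi\,(c_n-1+\alpha)\,d\pi\Big|\le E|\varphi(\theta)-\varphi(\hat\theta_n)|\to0 .$$
The convergence to zero extends to all integrable $\varphi$, and Fatou's lemma gives the claim.

Thus coverage can oscillate, but it cannot settle at a wrong value. To control the oscillation, fix $0<\beta\le B$, $0<\kappa\le1$ and $C_0<\infty$, and put $a_n=n^\beta$ and $b_n=n^B$.

**Condition 1.** There are estimators $\hat\theta_n=\hat\theta_n(T_n)\in\Theta$ with $E_\theta\{a_nd(\hat\theta_n,\theta)\}^\kappa\le C_0$ for all $n$ and $\theta$.

**Condition 2.** For all $n,\theta,\theta'$, we have $\|P_{n,\theta}-P_{n,\theta'}\|\le C_0\{b_nd(\theta,\theta')\}^\kappa$.

The summary must locate $\theta$ to within $1/a_n$, and it must not resolve distances much below $1/b_n$. Condition 2 passes from the data to every summary of them. The estimator in Condition 1 need not be known. Nothing is assumed about the shape of the law of $T_n$, or about how summaries at different sample sizes are related.

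Define weights $w_n=1/n$ if $B=\beta$, and $w_n=1/\{n\log(en)\}$ if $B>\beta$. For $M\le N$ put
$$W_{M,N}=\sum_{n=M}^Nw_n,\qquad \mathcal A_{M,N}\,x=\frac1{W_{M,N}}\sum_{n=M}^Nw_nx_n,\qquad \Delta_{M,N}=\Big\{\frac{\log(e+W_{1,N})}{W_{M,N}}\Big\}^{1/2}.$$
When $B=\beta$ and $N\ge2M$ is large, $\Delta_{M,N}$ is of order $\{\log\log N/\log(N/M)\}^{1/2}$. In both cases $\Delta_{1,N}\to0$.

A *test sequence* consists of functions $V_n(\theta,t)\in[0,1]$ satisfying $|V_n(\theta,t)-V_n(\theta',t)|\le Lb_nd(\theta,\theta')$ for a constant $L$. Its *matching error* is
$$g_n(\theta)=E_\theta\Big\{V_n(\theta,T_n)-\int V_n(\theta',T_n)\,\Pi_n(d\theta'\mid T_n)\Big\}.$$
This compares $V_n$ at the true parameter with $V_n$ at a posterior draw. It is an expected form of the discrepancy in the matching condition of Thornton, Li and Xie.

**Theorem 1.** *Assume Conditions 1 and 2. Let $\pi$ be any prior and $(V_n)$ any test sequence.*

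*(a) There is $c>0$, depending only on $(C_0,L,\beta,B,\kappa)$, such that for all $M\le N$ and $0<\delta\le1$,*
$$\pi\{\theta:|\mathcal A_{M,N}\,g(\theta)|\ge\delta\}\le2\exp(-c\,\delta^2W_{M,N}).$$

*(b) For $\pi$-almost every $\theta$ there is $C(\theta)<\infty$ such that $|\mathcal A_{M,N}\,g(\theta)|\le C(\theta)\Delta_{M,N}$ for all $M\le N$.*

*(c) Let $\Gamma_n(T_n)$ be any sets of posterior probability at least $1-\alpha$, and let $\eta>0$. For $\pi$-almost every $\theta$ there is $C(\theta)<\infty$ such that, for all $M\le N$,*
$$\mathcal A_{M,N}\,{\rm pr}_\theta\{d(\theta,\Gamma_n)\ge\eta/b_n\}\le\alpha+C(\theta)\Delta_{M,N}.$$

The prior may be singular and the sets may have any shape. The enlargement $\eta/b_n$ is an arbitrarily small fraction of the resolution of the experiment.

### 2.2 Finite sample bounds at every parameter value

The constant in Theorem 1(a) does not depend on the prior. This allows the prior to be chosen so that no parameter value is exceptional.

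Let $\Theta$ be compact, and give its probability measures the weak topology. A *closed credible rule* of level $1-\alpha$, with $0<\alpha<1$, assigns to each $n$, $t$ and probability measure $\Pi$ a set $\Gamma_n(\Pi,t)$ of $\Pi$-probability at least $1-\alpha$. We require $\{(\theta,\Pi):\theta\in\Gamma_n(\Pi,t)\}$ to be closed for each $n$ and $t$. For continuous $\psi$, the equal-tailed rule
$$\Gamma(\Pi)=\big\{\theta:\ \Pi\{\psi\le\psi(\theta)\}\ge\alpha/2,\ \ \Pi\{\psi\ge\psi(\theta)\}\ge\alpha/2\big\}$$
is closed, by the portmanteau theorem. One-sided bounds, and balls about $\hat\theta_n(t)$, defined by the analogous inequality are also closed.

**Theorem 2.** *Assume Conditions 1 and 2 with $\Theta$ compact. Fix countably many closed credible rules, a prior $\pi_0$, and $\delta\in(0,1)$. There is a probability measure $\mu$ such that the posteriors under $\pi=(1-\delta)\pi_0+\delta\mu$ have the following properties.*

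*(a) For each of the rules, of level $1-\alpha$, and each $\eta>0$, there is $C<\infty$ such that, for all $M\le N$,*
$$\sup_{\theta\in\Theta}\ \mathcal A_{M,N}\,{\rm pr}_\theta\big[d\{\theta,\Gamma_n(\Pi_n,T_n)\}\ge\eta/b_n\big]\le\alpha+C\Delta_{M,N}.$$

*(b) For each integer $R\ge1$ there is $C<\infty$ such that, for all $M\le N$,*
$$\sup_{\theta\in\Theta}\ \mathcal A_{M,N}\,E_\theta\,\Pi_n\{\theta':d(\theta',\hat\theta_n)\ge2R/a_n\mid T_n\}\le C_0R^{-\kappa}+C\Delta_{M,N}.$$

Part (b) shows that validity is not bought with a diffuse posterior. Equal-tailed rules are nested, so including all rational levels gives uniform validity at every level as $\Delta_{M,N}\to0$, for countably many functionals at once. Part (a) is an ordinary coverage bound if the sample size is drawn from $\{M,\dots,N\}$ with probabilities proportional to $w_n$.

For independent observations, both conditions follow from metric entropy alone.

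**Corollary 1.** *Let the observations be i.i.d., let $\Theta$ be a set of distributions that is compact in the Hellinger metric $d$, and let $T_n$ be the whole sample.*

*(a) If every ball can be covered by a bounded number of balls of half its radius, Theorems 1 and 2 hold with $a_n=b_n=\sqrt n$.*

*(b) If $\Theta$ can be covered by $\exp(Cr^{-s})$ balls of radius $r$ for all $r>0$, where $s>0$, they hold with $a_n=n^{1/(2+s)}$ and $b_n=n^B$ for any $B\ge1/2$.*

Part (a), the case of finite Hellinger dimension, needs no differentiability. It includes any compact subset of $\mathbb R^p$ on which the Hellinger distance is comparable to a power of Euclidean distance, whatever its boundary. Part (b) includes the usual Hölder classes of densities, and its enlargement can be smaller than any prescribed power of $n$.

## 3 Large sample theory

### 3.1 Algorithm 1 with an arbitrary summary

Now let $\Theta=[0,1]^p$ with Euclidean distance, and let $\Pi_n$ be the posterior under the uniform prior. The next two conditions are required for almost every $\theta$, under sampling from $\theta$.

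**Condition 3.** The ratio $\sup_{\Theta}r_n/r_n(\theta)$ is bounded in probability. For each $R$,
$$\sup_{|\theta'-\theta|\le R/a_n}|r_n(\theta')/r_n(\theta)-1|\to0\quad\text{in probability.}$$

**Condition 4.** The total variation distance between the law of $s_{\rm obs}$ and $P_{n,\theta}$ tends to zero.

Condition 3 allows the proposal to use the same data as the summary. Condition 4 says that the tolerance is calibrated. It holds exactly if $\varepsilon_n=0$, or if the noise $\varepsilon_nZ$ is added to the observed summary as in Fearnhead and Prangle (2012). It also holds without added noise if $a_n\varepsilon_n\to0$ and the centred summary, multiplied by $a_n$, converges in total variation to a law with a density.

**Theorem 3.** *Assume Conditions 1–4. Let $\psi$ be Lipschitz. Suppose that, for some coordinate and some $c>0$, $|\psi(\theta)-\psi(\theta')|\ge c|\theta-\theta'|$ whenever $\theta$ and $\theta'$ differ only in that coordinate. Then, for almost every $\theta$,*
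$$\sup_{0\le u\le1}\big|\mathcal A_{M,N}\,{\rm pr}_\theta(H_n\le u)-u\big|\to0\qquad\text{as }\Delta_{M,N}\to0 .$$

Every nonconstant linear functional is allowed, with the remaining directions acting as nuisance parameters. The limit is exact and no enlargement is involved.

### 3.2 Summaries with a limit law

A limit law prevents oscillation at almost every parameter. In this subsection $a_n$ is any sequence tending to infinity, and Conditions 1 and 2 are not assumed.

**Condition 5.** The statistic $T_n\in\mathbb R^k$ has a Lebesgue density. There is a map $s:\Theta\to\mathbb R^k$, differentiable almost everywhere, with $|s(\theta)-s(\theta')|\ge c|\theta-\theta'|$ for some $c>0$. For almost every $\theta$, the density of $a_n\{T_n-s(\theta)\}$ converges in $L^1$ to a density $\ell_\theta$.

The shape of $\ell_\theta$ is arbitrary, and it need not be continuous in $\theta$. If $a_n\varepsilon_n$ is a positive constant, convolution with $K$ turns weak convergence into $L^1$ convergence. It is then enough that $a_n\{S_n-s(\theta)\}$ converges in distribution to some law, for example a stable or extreme-value law.

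**Theorem 4.** *Assume Conditions 3–5, and let $\psi$ have a nonzero derivative almost everywhere. Put $\rho_n(\theta)=\sup_u|{\rm pr}_\theta(H_n\le u)-u|$.*

*(a) We have $\int_\Theta\rho_n(\theta)\,d\theta\to0$.*

*(b) If also $\sup_{n,\theta}E_\theta|a_n\{T_n-s(\theta)\}|^\nu<\infty$ for some $\nu>p$, then $\rho_n(\theta)\to0$ for almost every $\theta$.*

Theorem 2 of Thornton, Li and Xie holds at a specified parameter value. By giving up a null set, Theorem 4(b) dispenses with normality, with a rate for the density approximation, and with continuity of the limit in $\theta$.

### 3.3 Designing $r_n$

The minibatch scheme of Thornton, Li and Xie smooths estimates computed on subsets of the data. Take a Gaussian kernel with bandwidth $1/\tau_n$, where $\tau_n=o(a_n)$. Suppose that the median distance of the subset estimates from $\theta$ is $O_p(1/\tau_n)$.

Then $\tau_n^{-p}r_n$ is bounded, has Lipschitz constant $O(\tau_n)$, and is bounded away from zero in probability at $\theta$. Condition 3 follows, with no independence between $r_n$ and the summary. Any fixed, continuous, positive prior density on $\Theta$ also satisfies it.

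## 4 Examples

### 4.1 A rounded normal mean

Let $X_1,\dots,X_n$ be independent $N(\theta,1)$, with the uniform prior on $[0,1]$. Let $c_n(\theta)$ be the coverage of the equal-tailed $1-\alpha$ interval given $T_n$, widened by $n^{-1/2}$ on each side.

**Proposition 1.** *Fix $\alpha,\delta\in(0,1)$.*

*(a) There are a summary satisfying Conditions 1 and 2 with $\beta=B=1/2$, and a constant $c>0$, with the following property. For almost every $\theta$, we have $c_n(\theta)\le\delta$ throughout infinitely many ranges $M\le n\le N$ with $N/M\ge c\log N$. For some $\theta\in(0,1)$, we have $c_n(\theta)\le\delta$ for all large $n$.*

*(b) There is a summary satisfying the conditions with $\beta=1/8$ and $B=1/2$ such that, for almost every $\theta$, we have $c_n(\theta)\le\delta$ throughout $\sqrt N\le n\le N$ for infinitely many $N$.*

So the polylogarithmic range of sample sizes in Theorem 1 cannot be shortened to $N/M=o(\log N)$. Slower averaging is needed when the rates differ. Even a uniform prior can have exceptional interior parameters, which the contamination in Theorem 2 removes.

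### 4.2 Cauchy and Ricker models

Thornton, Li and Xie study these two models numerically. For Cauchy data with location and positive scale in a compact box, Hellinger distance is Lipschitz in the parameter. Condition 2 therefore holds with $b_n=\sqrt n$ for every summary. At zero tolerance, Condition 1 holds with $a_n=\sqrt n$ whenever the summary determines the sample quartiles, whatever else it contains. The sample mean alone is inconsistent and is not covered.

In the Ricker model, $y_t\sim{\rm Poisson}(\phi N_t)$ and $N_t=rN_{t-1}\exp(-N_{t-1}+e_t)$, where $e_t\sim N(0,\sigma^2)$ and $N_0$ is fixed. Let $\theta=(\log r,\sigma,\phi)$ range over a compact box with $\sigma,\phi>0$. Since $xe^{-x}\le1/e$, the means $E_\theta N_t$ are uniformly bounded.

The chain rule then bounds the Kullback–Leibler divergence between the laws of $(N_t,y_t)_{t\le n}$ by $Cn|\theta-\theta'|^2$. By Pinsker's inequality, Condition 2 holds with $b_n=\sqrt n$ for every summary, although the likelihood is intractable. Theorems 1 and 2 apply to any summary that satisfies Condition 1 at some polynomial rate, and so does Theorem 3 under its remaining hypotheses.

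## 5 Discussion

Under two rate conditions, the view that ACDC is valid regardless of the summary is correct in an averaged sense. An irregular summary can cause runs of poor coverage. When the rates agree, those runs span at most a polylogarithmic range of sample sizes, at almost every parameter under any prior and at every parameter under a suitable one.

Theorems 1–3 do not certify coverage at one specified sample size, and we have not optimized their constants. The prior in Theorem 2 is obtained by a fixed point and is not explicit. We have also treated the exact law (1), ignoring Monte Carlo error. Constructing such a prior from simulations is a natural next problem.

## Appendix A: Two lemmas

Call a bounded function $\varphi>0$ *$\rho$-flat at $n$* if, for all $\theta,\theta'$,
$$|\varphi(\theta')/\varphi(\theta)-1|\le\rho\,[1+\{a_nd(\theta,\theta')\}^\kappa].$$

**Lemma 1.** *Let $G_n:\Theta\to[-1,1]$ and $L_1\ge2$. Suppose that for every $n$:*

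*(i) $|G_n(\theta)-G_n(\theta')|\le L_1\{b_nd(\theta,\theta')\}^\kappa$;*

*(ii) $\int\varphi G_n\,d\pi\le L_1\rho\int\varphi\,d\pi$ whenever $\varphi$ is $\rho$-flat at $n$.*

*Then there are $\lambda_0,C_1>0$, depending only on $(L_1,\beta,B,\kappa)$, such that*
$$\int\exp\Big(\lambda\sum_{n=M}^Nw_nG_n\Big)d\pi\le\exp(C_1\lambda^2W_{M,N})\qquad(0\le\lambda\le\lambda_0,\ M\le N). \tag{3}$$

*Proof.* We first show that, for $x\ge0$,
$$\sum_{m<n}w_m\min\{1,x(b_m/a_n)^\kappa\}\le C\log(e+x). \tag{4}$$
Put $n_*=n^{\beta/B}\ge1$, so that $b_m/a_n=(m/n_*)^B$. The indices $n_*\le m<n$ have total weight zero if $B=\beta$, and at most $1+\log(B/\beta)$ otherwise. For $m<n_*$ use $w_m\le2\int_m^{m+1}dt/t$. These indices contribute at most $2\int_0^2\min(1,xt^{B\kappa})\,dt/t\le C\log(e+x)$. This proves (4).

Let $\varphi_n=\exp(\lambda\sum_{M\le m<n}w_mG_m)$ and $x=\{a_nd(\theta,\theta')\}^\kappa$. By (i) and (4),
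$$|\log\varphi_n(\theta')-\log\varphi_n(\theta)|\le C_2\lambda\log(e+x)$$
for some $C_2\ge1$. Take $\lambda_0=1/C_2$. For $\lambda\le\lambda_0$, concavity gives
$$|\varphi_n(\theta')/\varphi_n(\theta)-1|\le(e+x)^{C_2\lambda}-1\le2C_2\lambda(1+x).$$
Thus $\varphi_n$ is $2C_2\lambda$-flat at $n$. Since $e^y\le1+y+y^2$ for $|y|\le1$, and $w_n\le1$, assumption (ii) yields
$$\int\varphi_{n+1}\,d\pi\le\{1+(2C_2L_1+1)\lambda^2w_n\}\int\varphi_n\,d\pi .$$
Iterating from $\varphi_M=1$ proves (3). ∎

Split the sample sizes into blocks $I_j=\{n:j-1<W_{1,n}\le j\}$. For a real sequence $G$ and $j\le k$, let $\Sigma_{jk}(G)$ be the sum of $w_nG_n$ over $I_j\cup\dots\cup I_k$. This union has weight at most $k-j+2$. Put
$$\lambda_{jk}=\min\Big[\lambda_0,\Big\{\frac{\log(1+k)}{k-j+2}\Big\}^{1/2}\Big],\qquad\Phi(G)=\sum_{j\le k}(1+k)^{-C_1-3}\exp\{\lambda_{jk}\Sigma_{jk}(G)\}.$$
Note that $\Phi$ is increasing in each $G_n$.

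**Lemma 2.** *(a) If (3) holds, then $\int\Phi\{G(\theta)\}\,\pi(d\theta)\le1$.*

*(b) If $|G_n|\le1$ and $\Phi(G)\le A$, then $\mathcal A_{M,N}\,G\le C\Delta_{M,N}$ for all $M\le N$, where $C$ depends only on $(A,\lambda_0,C_1)$.*

*Proof.* By (3), each exponential has integral at most $(1+k)^{C_1}$. Since $\sum_kk(1+k)^{-3}<1$, part (a) follows.

In (b), each term of $\Phi$ is at most $A$. Hence
$$\Sigma_{jk}(G)\le C\big[\{(k-j+2)\log(1+k)\}^{1/2}+\log(1+k)\big].$$
Choose $j,k$ with $M\in I_j$ and $N\in I_k$. Then $\sum_{n=M}^Nw_nG_n\le\Sigma_{jk}(G)+4$, $k-j+2\le W_{M,N}+3$ and $k\le W_{1,N}+1$. If $\Delta_{M,N}\le1$, then $W_{M,N}\ge1$, and dividing by $W_{M,N}$ gives the bound. If $\Delta_{M,N}>1$, the bound is trivial. ∎

## Appendix B: Theorem 1

Write $\bar V_n(t)=\int V_n(\theta',t)\,\Pi_n(d\theta'\mid t)$. We verify the hypotheses of Lemma 1 for $g_n$ and for $-g_n$.

For (i), decompose
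$$g_n(\theta)-g_n(\theta')=E_\theta\{V_n(\theta,T_n)-V_n(\theta',T_n)\}+(E_\theta-E_{\theta'})\{V_n(\theta',T_n)-\bar V_n(T_n)\}.$$
By $\min(1,y)\le y^\kappa$ and Condition 2, its absolute value is at most $(L^\kappa+2C_0)\{b_nd(\theta,\theta')\}^\kappa$.

For (ii), work under the joint law of $(\theta,T_n)$. The variable $V_n(\theta,T_n)-\bar V_n(T_n)$ lies in $[-1,1]$ and has mean zero given $T_n$. If $\varphi$ is $\rho$-flat at $n$, Condition 1 therefore gives
$$\begin{aligned}\Big|\int\varphi g_n\,d\pi\Big|&=\big|E\big[\{\varphi(\theta)-\varphi(\hat\theta_n)\}\{V_n(\theta,T_n)-\bar V_n(T_n)\}\big]\big|\\&\le\int\varphi(\theta)\,E_\theta\big|1-\varphi(\hat\theta_n)/\varphi(\theta)\big|\,\pi(d\theta)\le(1+C_0)\rho\int\varphi\,d\pi .\end{aligned}$$
So (3) holds for $\pm g_n$, with constants that do not depend on $\pi$.

Markov's inequality with $\lambda=\delta\min\{\lambda_0,1/(2C_1)\}$ proves (a). By Lemma 2(a), $\Phi\{\pm g(\theta)\}$ is finite almost everywhere, and Lemma 2(b) proves (b). For (c), apply (b) to
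$$V_n(\theta,t)=\min[1,\ b_nd\{\theta,\Gamma_n(t)\}/\eta]. \tag{5}$$
This function dominates the indicator of the event in (c), and $\bar V_n\le\alpha$. ∎

## Appendix C: Theorem 2 and Corollary 1

We use the minimax inequality of Fan (1972). Let $\mathcal K$ be a nonempty compact convex subset of a Hausdorff topological vector space. If a real function $F$ on $\mathcal K^2$ is lower semicontinuous in its first argument and concave in its second, then some $x\in\mathcal K$ satisfies $\sup_yF(x,y)\le\sup_yF(y,y)$.

Take $\mathcal K$ to be the probability measures on $\Theta$. Fix $\mu_0\in\mathcal K$ with full support, and put
$$\pi_x=(1-\delta)\pi_0+\delta(\mu_0+x)/2 .$$
Let $\Pi_n^x$ be the corresponding posterior.

*Step 1: continuity of the posterior.* Fix $n$ and let $x_i\to x$. For continuous $\varphi$, Condition 2 makes $\theta\mapsto\varphi(\theta)f_n(\cdot\mid\theta)$ a continuous map from the compact space $\Theta$ into $L^1$. A partition of unity approximates it uniformly by finite sums of continuous scalar functions times fixed elements of $L^1$. Its integral against $\pi_{x_i}$ therefore converges in $L^1$ to its integral against $\pi_x$.

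Along a subsequence, this convergence holds almost everywhere for a countable dense set of $\varphi$ that includes the constant 1. Along that subsequence, $\Pi_n^{x_i}(\cdot\mid t)\to\Pi_n^x(\cdot\mid t)$ weakly for almost every $t$ with positive marginal density under $\pi_x$. The set where that density vanishes is $P_{n,\theta}$-null for a dense set of $\theta$, and hence for all $\theta$ by Condition 2.

*Step 2: the quantities to be controlled.* For each rule and each rational $\eta>0$, use (5) with $\Gamma_n(\Pi_n^x,t)$, and set
$$G_n(x,\theta)=E_\theta V_n(\theta,T_n)-\alpha .$$
Then $G_n\le g_n$. Closedness and compactness make $d\{\theta,\Gamma_n(\Pi,t)\}$ lower semicontinuous in $\Pi$. Step 1 and Fatou's lemma make $G_n$ lower semicontinuous in $x$.

For each integer $R$, use instead the test sequence
$$V_n(\theta,t)=\min\big(1,\ [a_nd\{\theta,\hat\theta_n(t)\}/R-1]_+\big), \tag{6}$$
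and set $G_n=-g_n$. By Step 1, this is continuous in $x$.

Enumerate all these sequences as $G^1,G^2,\dots$. Let $\Phi_i$ be the functional of Appendix A, formed with the constants of the $i$th test sequence. These constants do not depend on $x$. Appendix B, monotonicity and Lemma 2(a) give
$$\int\Phi_i\{G^i(x,\theta)\}\,\pi_x(d\theta)\le1\qquad\text{for every }x .$$

*Step 3: the fixed point.* The function $\sum_i2^{-i}\Phi_i\{G^i(x,\theta)\}$ is a countable sum of bounded nonnegative terms, each lower semicontinuous in $x$. Let $\Psi_J(x,\theta)$ be the sum of the first $J$ terms in some enumeration, and put $F(x,y)=\int\Psi_J(x,\theta)\,y(d\theta)$.

Then $F$ is lower semicontinuous in $x$ and linear in $y$. Since $x\le(2/\delta)\pi_x$, we have $F(x,x)\le2/\delta$. Fan's inequality shows that the closed set $\{x:\sup_\theta\Psi_J(x,\theta)\le2/\delta\}$ is nonempty. These sets decrease with $J$, so they have a common point $x$. At this point,
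$$\Phi_i\{G^i(x,\theta)\}\le2^{i+1}/\delta\qquad\text{for all }i\text{ and all }\theta .$$
Lemma 2(b) now gives (a). It also gives (b), because the test (6) has $E_\theta V_n(\theta,T_n)\le C_0R^{-\kappa}$ and $\bar V_n\ge\Pi_n\{d(\theta',\hat\theta_n)\ge2R/a_n\mid T_n\}$. ∎

For Corollary 1, the inequality $\|P^n-Q^n\|\le\sqrt{2n}\,d(P,Q)$ gives Condition 2. By Le Cam (1973) and Birgé (1983), there are estimators with $\sup_\theta E_\theta d^2(\hat\theta_n,\theta)\le C/n$ under the covering assumption in (a), and with bound $Cn^{-2/(2+s)}$ under that in (b). These give Condition 1 with $\kappa=1$. ∎

## Appendix D: Theorem 3

All limits of averages are taken as $\Delta_{M,N}\to0$. Then $W_{M,N}\to\infty$, so a sequence tending to zero has average tending to zero.

*Step 1: smooth approximations.* Fix rational $u,\eta\in(0,1)$. The level sets of $\psi$ are Lebesgue-null, so its posterior distribution is continuous. Let $q_n(t)$ be its largest $u$-quantile. Write $H_n^0(t)$ for (2) with $\Pi_n(\cdot\mid t)$ in place of $Q_n$. Then $H_n^0\le u$ if and only if $\psi(\theta)\le q_n$.

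As a function of $\psi(\theta)$, let $V_n^-$ fall linearly from 1 to 0 on $[q_n-\eta/b_n,q_n]$, and let $V_n^+$ do so on $[q_n,q_n+\eta/b_n]$. Extend each by constants. They bracket the indicator of $\{\psi(\theta)\le q_n\}$, and $\bar V_n^-\le u\le\bar V_n^+$. With $V_n^0=V_n^+-V_n^-$, Theorem 1(b) gives, almost everywhere,
$$\big|\mathcal A_{M,N}\,{\rm pr}_\theta\{H_n^0(T_n)\le u\}-u\big|\le\mathcal A_{M,N}\,E_\theta V_n^0(\theta,T_n)+o(1). \tag{7}$$

*Step 2: removing the smoothing.* Cut each line of $\Theta$ in the distinguished coordinate into $\lceil b_n/\sqrt\eta\,\rceil$ equal intervals $I$. Their lengths lie between $\sqrt\eta/(2b_n)$ and $\sqrt\eta/b_n$.

For fixed $t$, the function $V_n^0(\cdot,t)$ is nonzero on a subset of $I$ of length at most $2\eta/(cb_n)$. Replacing the sampling parameter by one fixed point of $I$ changes expectations by at most $C_0\eta^{\kappa/2}$. Integrating along $I$ therefore gives
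$$\int_IE_\theta V_n^0(\theta,T_n)\le\zeta|I|,\qquad\zeta=4\sqrt\eta/c+C_0\eta^{\kappa/2}.$$
If $\varphi$ is $\rho$-flat at $n$, then $\sup_I\varphi\le(1+2\rho)\inf_I\varphi$. Take $\eta$ small enough that $\zeta\le1$, and put $G_n(\theta)=E_\theta V_n^0(\theta,T_n)-\zeta$. Summing over intervals and integrating over the other coordinates gives $\int\varphi G_n\le2\rho\int\varphi$.

Hypothesis (i) of Lemma 1 holds as in Appendix B. Lemmas 1 and 2 thus bound the right side of (7) by $\zeta+o(1)$, almost everywhere. Let $\eta\to0$ through rationals. By monotonicity in $u$, this proves the theorem for $H_n^0(T_n)$. By Condition 4 it holds for $H_n^0(s_{\rm obs})$ as well.

*Step 3: the proposal.* Reweighting a probability measure $\Pi$ by $v\ge0$ and normalizing changes it by at most $\int|v-1|\,d\Pi$ in total variation. Take $v=r_n/r_n(\theta)$. On the event $\sup v\le A$, where $A\ge1$,
$$\|Q_n-\Pi_n(\cdot\mid s_{\rm obs})\|\le\sup_{|\theta'-\theta|\le3R/a_n}|v(\theta')-1|+A\,\Pi_n(|\theta'-\theta|>3R/a_n\mid s_{\rm obs}). \tag{8}$$
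This presumes a positive marginal density at $s_{\rm obs}$. That event has probability tending to one, by Condition 4 and the argument ending Step 1 of Appendix C.

Apply Theorem 1(b) to (6), and use Conditions 1 and 4. Almost everywhere, the averaged expectation of the posterior probability in (8) has upper limit at most $2C_0R^{-\kappa}$. The first term in (8) tends to zero in probability by Condition 3. Letting $R\to\infty$ and then $A\to\infty$ gives
$$\mathcal A_{M,N}\,E_\theta\|Q_n-\Pi_n(\cdot\mid s_{\rm obs})\|\to0 .$$
This distance bounds $|H_n-H_n^0(s_{\rm obs})|$, which completes the proof. ∎

## Appendix E: Theorem 4

For an interior point $\theta_0$, let $p_n(z\mid h)$ be the density of $a_n\{T_n-s(\theta_0)\}$ under $\theta_0+h/a_n$. Set it to zero when that parameter is outside $\Theta$. Write $\ell=\ell_{\theta_0}$, and let $\dot s$ be the derivative of $s$ at $\theta_0$. It is injective by Condition 5. Put
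$$e_n(\theta_0,R)=\int_{\mathbb R^p}\int_{|z|\le R}|p_n(z\mid h)-\ell(z-\dot sh)|\,dz\,dh .$$

*Step 1: bounded $h$.* By the theorems of Egorov and Lusin, there are compact sets $E\subset\Theta$, of measure arbitrarily close to one, on which the convergence in Condition 5 is uniform and $\theta\mapsto\ell_\theta\in L^1$ is continuous. Let $\theta_0\in E$ be a density point of $E$ at which $s$ is differentiable.

For fixed $A$, the set of $|h|\le A$ with $\theta_0+h/a_n\notin E$ has measure tending to zero. For the other such $h$, continuity of translation in $L^1$ gives $\|p_n(\cdot\mid h)-\ell(\cdot-\dot sh)\|_1\to0$ uniformly. So the part of $e_n$ with $|h|\le A$ tends to zero for almost every $\theta_0$.

*Step 2: large $h$.* Injectivity of $\dot s$ gives $\iint_{|z|\le R}\ell(z-\dot sh)\,dz\,dh\le CR^p$. The part of this integral with $|h|>A$ therefore vanishes as $A\to\infty$. It remains to bound
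$$t_n(\theta_0)=a_n^p\int_{|\theta-\theta_0|>A/a_n}{\rm pr}_\theta\{|T_n-s(\theta_0)|\le R/a_n\}\,d\theta .$$
Under the moment assumption and for $cA>R$, we have $t_n\le C\int_{|h|>A}(c|h|-R)^{-\nu}dh$. This tends to zero as $A\to\infty$, so $e_n\to0$ almost everywhere.

Without that assumption, integrate over $\theta_0$. For fixed $T_n$, the set of $\theta_0$ with $|T_n-s(\theta_0)|\le R/a_n$ has diameter at most $2R/(ca_n)$. Hence
$$\int t_n(\theta_0)\,d\theta_0\le CR^p\int{\rm pr}_\theta\{a_n|T_n-s(\theta)|\ge cA-R\}\,d\theta .$$
This tends to zero as $n\to\infty$ and then $A\to\infty$. So $e_n(\cdot,R)\to0$ in measure. Every subsequence then has a further subsequence along which $e_n\to0$ almost everywhere, for all integers $R$.

For both parts of the theorem, it now suffices to show that $\rho_n(\theta_0)\to0$ when $e_n(\theta_0,R)\to0$ for all $R$ and the almost-everywhere hypotheses hold at $\theta_0$.

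*Step 3: the limit.* By Fubini's theorem, $m(z)=\int\ell(z-\dot sh)\,dh$ is positive and finite for $\ell$-almost every $z$. Convergence of $e_n$ implies that the posterior of $h$ given $z$ converges to the law with density $\ell(z-\dot sh)/m(z)$, in total variation and in $\ell$-probability.

By Conditions 4 and 5, the law of $z_n=a_n\{s_{\rm obs}-s(\theta_0)\}$ converges to $\ell$ in total variation. The posterior of $h$ is thus tight in probability, and (8) shows that $Q_n$ has the same limit. With $\gamma=\nabla\psi(\theta_0)\ne0$,
$$H_n=U(z_n)+o_p(1),\qquad U(z)=\frac1{m(z)}\int_{\gamma^\top h\le0}\ell(z-\dot sh)\,dh .$$
Decompose a variable with density $\ell$ as $\dot sY+Y_\perp$, where $Y_\perp$ is orthogonal to the range of $\dot s$. At $z=\dot sy+y_\perp$,
$$U(z)={\rm pr}(\gamma^\top Y\ge\gamma^\top y\mid Y_\perp=y_\perp).$$
The conditional distribution is continuous, so $U$ is uniform under $\ell$. ∎

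## Appendix F: Proposition 1

Use $T_n=\lfloor R\bar X_n\rfloor$, with $R$ depending on $n$, and put $\sigma=R/\sqrt n$. Condition 2 is inherited from the normal model. Projecting $T_n/R$ onto $[0,1]$ gives an estimator with error at most $1/R+|\bar X_n-\theta|$.

The posterior of $R\theta-T_n$ is the law of $U+\sigma Z_0$ restricted to $\theta\in[0,1]$, where $U$ is uniform on $[0,1]$ and $Z_0$ is an independent standard normal. For a fixed interior $\theta$ and bounded $\sigma$, the restriction has vanishing effect as $R\to\infty$. For small $\sigma$, the lower $\alpha/2$ quantile exceeds $3\alpha/8$.

Suppose that the fractional part of $R\theta$ lies in $J=[\alpha/8,\alpha/4]$. For small $\sigma$, we have $T_n=\lfloor R\theta\rfloor$ with probability at least $1-\delta/2$. On that event the true value of $R\theta-T_n$ is at most $\alpha/4$, while the widening equals $\sigma<\alpha/8$ in these units. Hence there is $\sigma_0>0$ such that $c_n(\theta)\le\delta$ whenever $\sigma\le\sigma_0$, $R$ is large, and the fractional part of $R\theta$ lies in $J$.

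(a) Choose integers $D,j$ with $[j/D,(j+1)/D]\subset J$. Take $R=D^k$ when $D^{2k}\le\sigma_0^2n<D^{2k+2}$ for $k\ge0$, and $R=1$ for smaller $n$. Condition 1 holds with $\beta=1/2$. For large $k$, coverage is at most $\delta$ throughout block $k$ if digit $k+1$ of $\theta$ in base $D$ equals $j$. This applies to every large $k$ when $\theta=j/(D-1)$.

Now let $m_i=\lceil\log_Di\rceil$. The events that digits $i^2+1,\dots,i^2+m_i$ all equal $j$ are independent and have probabilities at least $1/(Di)$. Almost surely, infinitely many occur. Each gives a range with $N/M$ of order $D^{2m_i}\ge i^2$, while $\log N$ is of order $i^2$.

(b) Let $R_k=2^{2^k}$. Take $R=R_k$ for $R_k^4\le n<R_k^8$, and $R=1$ for smaller $n$. Then $\sigma\to0$, and Condition 1 holds with $\beta=1/8$. Choose a finite binary word whose dyadic interval lies in $J$. By the Borel–Cantelli lemma, almost surely it follows position $2^k$ in the expansion of $\theta$ for infinitely many $k$. For these $k$, take $N=R_k^8-1$. ∎
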